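# NO COMPACT CLASS OF GRAPHOIDS CONTAINING THE MARKOV CHAINS HAS A FINITE HORN AXIOMATIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A formalism for informational dependencies should store each model in little space, and it should yield all consequences of a set of statements through a few inference rules. We prove that these demands conflict as soon as the formalism can describe paths.

Consider any class of graphoids that contains the Markov chains, or any class of semi-graphoids that contains the DAG models of oriented paths. If a finite set of Horn axioms in the independence predicate is weakly complete for the class, then the class has $2^{2^{\Omega(n)}}$ models on $n$ variables. If instead its models have descriptions of polynomial length, then every weakly complete set of Horn rules contains a rule with $2^{\Omega(n)}$ antecedents. Both bounds are optimal up to the constants in the exponents.

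For undirected graphs this answers a question of Geiger in the negative. The same theorem covers DAGs, chain graphs, ancestral graphs and regular Gaussian distributions. We also show that a hereditary class of undirected graphs, closed under adding isolated nodes, has a finite weakly complete set of Horn axioms exactly when it omits some path.

## 1. INTRODUCTION

A system that reasons about relevance has two jobs. It must remember which facts bear on which, and it must work out what follows when it is told that certain facts do not. An engineer testing a communication network faces both. She keeps a diagram of the network, and from reports that certain failures cut off certain sites she predicts the effect of other failures.

Graphs do the first job well, since about $n^2$ bits determine exponentially many statements $I(X,Z,Y)$. Horn axioms are the natural tool for the second, since they lead from statements to statements without a division into cases. Can one formalism do both?

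[Geiger 1988] showed that directed acyclic graphs (DAGs) cannot: no finite set of Horn axioms is *weakly complete* for them, that is, derives exactly their single consequences. Undirected graphs looked more promising. They are characterized by four Horn axioms and one disjunctive axiom, transitivity ([Pearl & Paz 1986]). Geiger's first open problem asks whether finitely many Horn axioms can take the place of transitivity in deriving single consequences. We know of no earlier solution.

Other negative results have been obtained one class at a time, for embedded multivalued dependencies ([Sagiv & Walecka 1982]), discrete distributions ([Studený 1992]) and regular Gaussian distributions ([Sullivant 2009]). Like Geiger's proof, each exhibits a cyclic rule with linearly many antecedents that is valid in the class at hand. [Li 2008], developing a remark in [Studený 2005], showed that clauses cannot characterize DAG models, because these models are not closed under restriction. None of this excludes a better choice of formalism, such as graphs with more kinds of edges.

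We exclude all such choices together. Apart from the usual graphoid or semi-graphoid axioms, we assume only that the formalism describes paths and that its descriptions are short. Nothing is assumed about their form or about how statements are read from them.

The proof is by counting, an idea with several precedents. [Studený 2005] compares the numbers of probabilistic and graphical models, and [Boege & Kahle 2020] compare the numbers of gaussoids and Gaussian models. [Lagerkvist & Wahlström 2017] use a doubly exponential count to prove that certain partial clones are not finitely generated. Here it is not enough to count the models of the axioms. Horn axioms are preserved by intersections of models, and there are already doubly exponentially many intersections of graph models. We need many models of the axioms, all omitting one statement, such that no two extend to a common member of the class that still omits it. This is a *fooling set* in the sense of communication complexity, and its construction is our main contribution.

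Sections 2 and 3 fix the definitions. Section 4 proves the counting theorem, and section 5 draws its consequences. Section 6 gives positive results that mark its limits. Section 7 concludes.

## 2. DEPENDENCY MODELS AND PATHS

Let $U$ be a set of $n$ variables. A *statement* is an expression $I(X,Z,Y)$, where $X,Y,Z\subseteq U$ are disjoint and $X,Y$ are nonempty. There are at most $4^n$ statements. A *dependency model* is a set of statements. We write unions by juxtaposition and identify a variable with its singleton. Distinct Greek letters in an axiom denote distinct variables. We use the following axioms.

| Name | Axiom |
|---|---|
| Symmetry | $I(X,Z,Y)\Rightarrow I(Y,Z,X)$ |
| Decomposition | $I(X,Z,YV)\Rightarrow I(X,Z,Y)$ |
| Weak union | $I(X,Z,YV)\Rightarrow I(X,ZV,Y)$ |
| Contraction | $I(X,Z,Y)\ \&\ I(X,ZY,V)\Rightarrow I(X,Z,YV)$ |
| Intersection | $I(X,ZV,Y)\ \&\ I(X,ZY,V)\Rightarrow I(X,Z,YV)$ |
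| Composition | $I(X,Z,Y)\ \&\ I(X,Z,V)\Rightarrow I(X,Z,YV)$ |
| Strong union | $I(X,Z,Y)\Rightarrow I(X,ZV,Y)$ |

A *semi-graphoid* obeys the first four, and a *graphoid* obeys the first five. Undirected graphs define graphoids by vertex separation (*UGD models*), and DAGs do so by d-separation (*DAGD models*).

**Definition:** A *Markov chain*, or *chain*, is the UGD model of a graph on $U$ consisting of one path and any number of isolated nodes. An *oriented path* is the DAGD model obtained by directing the edges of such a graph in any way.

We treat both kinds in one notation. Fix $W\subseteq U$, and say that $Z$ *blocks* a set $T$ if $T$ meets the symmetric difference $Z\triangle W$. For a sequence $P$ of distinct variables, let $P(u,v)$ be the set of variables strictly between $u$ and $v$. Define the model $[P]$ by

$$I(X,Z,Y)\in[P]\iff Z\text{ blocks }P(u,v)\text{ whenever }u\in X\text{ and }v\in Y\text{ both lie on }P.$$

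**Lemma 1:** If $W=\emptyset$, then $[P]$ is a chain. If no two consecutive interior elements of $P$ both belong to $W$, then $[P]$ is an oriented path.

**Proof:** The first claim is immediate. For the second, direct an edge backward if its earlier end is an interior element belonging to $W$, and forward otherwise. The head-to-head nodes are exactly the interior elements in $W$, and they have no proper descendants. So $Z$ d-separates $u$ from $v$ iff $P(u,v)$ contains an element of $W-Z$ or of $Z-W$. □

## 3. COMPLETENESS

**Definition:** A *Horn rule* over $U$ is an implication $\sigma_1\ \&\cdots\&\ \sigma_k\Rightarrow\sigma$ between statements. Its *arity* is $k$. For a set $\mathbf A$ of rules, $\Sigma\vdash_{\mathbf A}\sigma$ means that $\sigma$ lies in the closure of $\Sigma$ under $\mathbf A$.

A Horn *axiom* is a scheme whose instances are rules. A finite set of axioms therefore yields rules of bounded arity on every $U$. Our lower bounds hold for arbitrary sets of rules, even if these are chosen separately for each $U$.

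**Definition** ([Geiger 1988])**:** For a class $\mathbf C$ of models on $U$, write $\Sigma\models\sigma$ if every member of $\mathbf C$ containing $\Sigma$ contains $\sigma$. The set $\mathbf A$ is *weakly complete* for $\mathbf C$ if $\Sigma\models\sigma$ and $\Sigma\vdash_{\mathbf A}\sigma$ are equivalent for all $\Sigma$ and $\sigma$. In particular, its rules are then sound for $\mathbf C$.

**Definition:** A class $\mathbf C$ is *adequate* if one of the following holds.

(a) $\mathbf C$ contains all chains, and its members obey symmetry, decomposition and intersection.

(b) $\mathbf C$ contains all oriented paths, and its members are semi-graphoids.

Every class of graphoids containing the chains falls under (a).

**Definition:** A sequence of classes $\mathbf C_n$ on $n$ variables is *compact* if, for some positive integer $c$, we have $|\mathbf C_n|\le 2^{n^c}$ for all large $n$. Equivalently, its models can be named by strings of polynomial length.

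## 4. NON-AXIOMATIZABILITY OF COMPACT CLASSES

We encode a game of questions and replies by statements. Lemma 3 shows that, when the replying player has a winning strategy, rules of small arity cannot derive a certain statement $\sigma_0$. Weak completeness then provides a member of the class that omits $\sigma_0$. Lemma 5 recovers a winning strategy from that member. Since every strategy is the only winner of some game, the class has at least as many members as there are strategies.

### The construction

Fix positive integers $d,r,N$, and let $Q=\{1,\dots,r\}\times\{0,1\}$. For $1\le i\le d$, *layer* $i$ consists of the following variables:

- two *ends* $x_i,y_i$ and a *mediator* $m_i$;
- *questions* $p_{i,t}$, for $1\le t\le r$;
- *replies* $e_{i,q}$ and *records* $a_{i,q}$, for $q\in Q$;
- *selectors* $s_{i,j,b}$ and *tokens* $c_{i,j,b}$, for $1\le j\le N$ and $b\in\{0,1\}$.

With two further ends $x_{d+1},y_{d+1}$, there are $d(5r+4N+3)+2$ variables. Let $U$ be any finite set containing them. In case (a) put $W=\emptyset$, and in case (b) put $W=\{m_1,\dots,m_d\}$. Let

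$$\sigma_0=I(x_1,W,y_1).$$

For $S\subseteq U-uv$, the *requirement* "$u,v$ need $S$" is the set of all statements $I(u,Z,v)$ with $S\subseteq Z\triangle W$. Informally, it says that every connection from $u$ to $v$ passes through $S$.

Within layer $i$ we drop the index $i$ and write $x',y'$ for $x_{i+1},y_{i+1}$. A *transversal* of the layer is one of the $2^N$ sets $\{c_{1,b_1},\dots,c_{N,b_N}\}$. Let $\Sigma_0$ be the union of the following requirements, over all layers and all values of the indices.

| | Pair | Needs |
|---|---|---|
| R1 | $x,\ y$ | $\{p_t\}$, for each $t$ |
| R2 | $x,\ p_t$ | $\{m\}$ |
| R3 | $m,\ p_t$ | $\{s_{1,0},s_{1,1}\}$ |
| R4 | $s_{j,b},\ p_t\quad(j<N)$ | $\{s_{j+1,0},s_{j+1,1}\}$ |
| R5 | $s_{N,b},\ p_t$ | $\{e_{(t,0)},e_{(t,1)}\}$ |
| R6 | $e_{(t,b)},\ p_t$ | $\{x'\}$ |
| R7 | $x',\ p_t$ | $\{y'\}$ |
| R8 | $s_{j,b},\ c_{j,b}$ | $\{m\}$ |
| R9 | $e_q,\ a_{q'}\quad(q\ne q')$ | each transversal |

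An unordered pair of variables is *guarded* if it occurs in this table or is $\{x_{d+1},y_{d+1}\}$.

A *history* is a sequence $h=(q_1,\dots,q_i)$ in $Q$, with $0\le i\le d$. It is *full* if $i=d$. Put $\mathrm{rec}(h)=\{a_{1,q_1},\dots,a_{i,q_i}\}$.

A *strategy* $f$ assigns a bit to each sequence $(t_1,\dots,t_i)$ in $\{1,\dots,r\}$ with $1\le i\le d$. There are at least $2^{r^d}$ strategies. An *$f$-history* is a history whose entries have the form $q_l=(t_l,f(t_1,\dots,t_l))$.

A *game* $\mathcal S$ is a family of sets of records. The strategy $f$ *wins* $\mathcal S$ if $\mathrm{rec}(h)$ meets $S$ for every full $f$-history $h$ and every $S\in\mathcal S$. Let $\Sigma(\mathcal S)$ be $\Sigma_0$ together with the requirements "$x_{d+1},y_{d+1}$ need $S$", for $S\in\mathcal S$.

### From strategies to models

Fix a strategy $f$. For an $f$-history $h$ of length $i$, let $B(h)$ consist of:

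- $x_{d+1},y_{d+1}$, and all variables of layers $i+1,\dots,d$ other than replies and records;
- for each full $f$-history $(q_1,\dots,q_d)$ extending $h$, all its records, and its replies $e_{l,q_l}$ with $l>i$.

If $g$ is an $f$-history extending $h$, then $B(g)\subseteq B(h)$.

Let $\varepsilon=(\varepsilon_{l,j})$ be an array of bits, with $1\le l\le d$ and $1\le j\le N$. For each layer $l>i$ form the two sequences below. The index $l$ is omitted, and brackets list a set in any fixed order.

$$
\begin{aligned}
F_l&=x,\ [s_{j,1-\varepsilon_j}]_j,\ [c_{j,\varepsilon_j}]_j,\ m,\ s_{1,\varepsilon_1},\dots,s_{N,\varepsilon_N},\ [\text{replies of layer }l\text{ in }B(h)],\ [c_{j,1-\varepsilon_j}]_j\\
G_l&=p_1,\dots,p_r,\ y
\end{aligned}
$$

Define

$$R_\varepsilon(h)=F_{i+1},\dots,F_d,\ x_{d+1},\ [\text{records in }B(h)],\ y_{d+1},\ G_d,\dots,G_{i+1}.$$

Whatever $\varepsilon$ is, this sequence lists $B(h)$, beginning with $x_{i+1}$ and ending with $y_{i+1}$. If $i\ge1$ and $h$ ends in $q=(t,b)$, define also

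$$R'_\varepsilon(h)=x_i,\ m_i,\ s_{i,1,\varepsilon_{i,1}},\dots,s_{i,N,\varepsilon_{i,N}},\ e_{i,q},\ R_\varepsilon(h),\ p_{i,t}.$$

Sequences of either kind are called *routes*.

We now assign to each unordered pair of variables a family of sets, its *links*.

- **L0.** An unguarded pair has the single link $\emptyset$.
- **L1.** For $0\le i\le d$, the links of $\{x_{i+1},y_{i+1}\}$ are the sets $B(h)-x_{i+1}y_{i+1}$, for $f$-histories $h$ of length $i$.
- **L2.** The links of a guarded pair $\{u,p_{i,t}\}$ are the sets $P(u,p_{i,t})$, where $P$ is a route $R'_\varepsilon(h)$ that contains $u$ and ends in $p_{i,t}$.
- **L3.** The pair $\{s_{i,j,b},c_{i,j,b}\}$ has the single link $\{m_i\}$.
- **L4.** For $q\neq q'$, the pair $\{e_{i,q},a_{i,q'}\}$ has the $N$ links $\{c_{i,j,0},c_{i,j,1}\}$.

Define the model $M_f$ by

$$I(X,Z,Y)\in M_f\iff Z\text{ blocks every link of }\{u,v\},\text{ for all }u\in X,\ v\in Y.$$

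A pair $\{u,v\}$ on a sequence $P$ is *covered* if $P(u,v)$ contains one of its links.

**Lemma 2:** Let $h$ be an $f$-history of length $i$, and let $P$ be $R_\varepsilon(h)$ or $R'_\varepsilon(h)$. Every pair on $P$ is covered, except possibly pairs of type L4 in layers $l>i$. The transversal $\{c_{l,j,1-\varepsilon_{l,j}}\}_j$ lies between the two members of each such pair.

**Proof:** Unguarded pairs are always covered. First let $P=R_\varepsilon(h)$. Its only variables from layers up to $i$ are records, and their guarded partners are absent. There are four cases.

*Case 1: a pair $\{x_l,y_l\}$ with $i<l\le d+1$.* Extend $h$ to an $f$-history $g$ of length $l-1$. All of $B(g)$ lies on the stretch of $P$ from $x_l$ to $y_l$, so the pair is covered.

*Case 2: a guarded pair $\{u,p_{l,t}\}$.* Extend $h$ to an $f$-history $g$ of length $l$ with last question $t$. If $u$ is a reply $e_{l,q}$, choose $g$ to end in $q$, which is possible because $u\in B(h)$. The initial elements of $R'_\varepsilon(g)$, from $x_l$ to $x_{l+1}$, occur on $P$ in the same order. After them come the other elements of $B(g)$, and after those comes $p_{l,t}$. So the pair is covered if $u$ lies on $R'_\varepsilon(g)$.

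Otherwise $u=s_{l,j,1-\varepsilon_{l,j}}$ for some $j$. Then $u$ precedes $u^*=s_{l,j,\varepsilon_{l,j}}$ on $P$, and $\{u,p_{l,t}\}$ has the same links as $\{u^*,p_{l,t}\}$. It is therefore covered too.

*Case 3: a pair $\{s_{l,j,b},c_{l,j,b}\}$.* For either value of $b$, its members lie on opposite sides of $m_l$.

*Case 4: a pair of type L4.* The stated transversal follows the replies of layer $l$ and precedes all records.

Now let $P=R'_\varepsilon(h)$, where $h$ ends in $q=(t,b)$. This route contains neither $y_i$ nor a token of layer $i$, and its only record from layer $i$ is $a_{i,q}$. Its only question from layers up to $i$ is $p_{i,t}$. Thus the only additional guarded pairs have the form $\{u,p_{i,t}\}$, and these are covered by L2. □

**Lemma 3:** Let $\mathbf A$ consist of rules of arity less than $2^N$ that are sound for chains in case (a), or for oriented paths in case (b). If some strategy wins $\mathcal S$, then $\Sigma(\mathcal S)\nvdash_{\mathbf A}\sigma_0$.

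**Proof:** Let $f$ win $\mathcal S$. Every link of a guarded pair meets every set that the pair needs. For R1–R9 this is read directly from L1–L4. The links of $\{x_{d+1},y_{d+1}\}$ are the sets $\mathrm{rec}(h)$ for full $f$-histories $h$, so for this pair it holds because $f$ wins. Hence $\Sigma(\mathcal S)\subseteq M_f$. Also $\sigma_0\notin M_f$, since $\{x_1,y_1\}$ has a link and $W$ blocks nothing.

It remains to show that $M_f$ is closed under $\mathbf A$. Let $\sigma_\nu=I(X_\nu,Z_\nu,Y_\nu)\in M_f$ for $1\le\nu\le k$, where $k<2^N$, and let $\sigma=I(X,Z,Y)\notin M_f$. We find a path model that contains every $\sigma_\nu$ and omits $\sigma$.

Call $\nu$ *relevant* to layer $l$ if some pair of type L4 in that layer has one member in $X_\nu$ and the other in $Y_\nu$. In that case $Z_\nu\triangle W$ meets each of the $N$ sets $\{c_{l,j,0},c_{l,j,1}\}$. So at most one transversal of layer $l$ is not blocked by $Z_\nu$. Since $k<2^N$, we can choose $\varepsilon$ so that

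$$Z_\nu\text{ blocks }\{c_{l,j,1-\varepsilon_{l,j}}\}_j\quad\text{whenever }\nu\text{ is relevant to layer }l.\tag{1}$$

Since $\sigma\notin M_f$, there are $u\in X$, $v\in Y$ and a link $T$ of $\{u,v\}$ that $Z$ does not block. Choose a sequence $P$ with ends $u,v$ and interior $T$ as follows.

- For types L0, L3 and L4, list $T$ in any order. Every pair on $P$ other than $\{u,v\}$ is unguarded, so all pairs are covered.
- For type L1, take the corresponding route $R_\varepsilon(h)$.
- For type L2 in layer $i$, take the final part of the route that defines $T$, with its bits in layers $l>i$ replaced by those of $\varepsilon$. This reorders $T$ without changing it as a set.

Clearly $\sigma\notin[P]$. Suppose $u'\in X_\nu$ and $v'\in Y_\nu$ lie on $P$. If this pair is covered, then $Z_\nu$ blocks a link contained in $P(u',v')$. If it is not covered, then $Z_\nu$ blocks $P(u',v')$ by Lemma 2 and (1). Thus $\sigma_\nu\in[P]$.

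No two consecutive interior elements of $P$ are both mediators. By Lemma 1, $[P]$ is a chain in case (a) and an oriented path in case (b). So the rule $\sigma_1\ \&\cdots\&\ \sigma_k\Rightarrow\sigma$ is not in $\mathbf A$. □

### From models to strategies

Let $M$ obey symmetry, decomposition and intersection in case (a), and let it be a semi-graphoid in case (b). For distinct $u,v$ and $T\subseteq U-uv$, put

$$Z(u,T,v)=(T\cap W)\cup(U-T-W-uv).$$

Among the variables other than $u$ and $v$, this set blocks exactly those outside $T$. Call the triple $(u,T,v)$ *open* if $I(u,Z(u,T,v),v)\notin M$. Call it *tight* if it is open and no proper subset of $T$ gives an open triple.

Both notions are symmetric in $u$ and $v$, and every open triple can be shrunk to a tight one. By the definition of a requirement,

$$\text{if }M\text{ contains “}u,v\text{ need }S\text{” and }(u,T,v)\text{ is open, then }T\text{ meets }S.\tag{2}$$

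**Lemma 4:** Let $(u,T,v)$ be tight and let $w\in T$. Then there is a tight triple $(w,T',v)$ with $T'\subseteq(T-w)\cup u$. If $u$ is a mediator and $w$ is not, we can have $T'\subseteq T-w$.

**Proof:** It suffices to find an open triple of this form. Let $Z=Z(u,T,v)$. Then $I(v,Z,u)\notin M$, while tightness gives $I(v,Z\triangle w,u)\in M$.

*Case (a).* Here $I(v,Zw,u)\in M$. If also $I(v,Zu,w)\in M$, intersection and decomposition would give $I(v,Z,u)\in M$. So $I(v,Zu,w)\notin M$, which says that $(w,T-w,v)$ is open.

*Case (b), with $w\notin W$.* Again $I(v,Zw,u)\in M$. If also $I(v,Z,w)\in M$, contraction and decomposition would give $I(v,Z,u)\in M$. So $I(v,Z,w)\notin M$. Now $Z=Z(w,T',v)$, where $T'=T-w$ if $u\in W$, and $T'=(T-w)\cup u$ otherwise.

*Case (b), with $w\in W$.* Put $Z'=Z-w$, so that $I(v,Z',u)\in M$. If also $I(v,Z'u,w)\in M$, contraction and weak union would give $I(v,Z,u)\in M$. So $I(v,Z'u,w)\notin M$. The set $Z'u$ agrees with $Z$ outside $u,v,w$. It therefore equals $Z(w,T',v)$ for some $T'\subseteq(T-w)\cup u$. □

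We call this step *replacing $u$ by $w$*. It can be applied at either end of a tight triple.

**Lemma 5:** Suppose $\Sigma_0\subseteq M$ and $\sigma_0\notin M$. Then there is a strategy $f_M$ that wins every game $\mathcal S$ with $\Sigma(\mathcal S)\subseteq M$.

**Proof:** We first describe one round. Suppose we are given a tight triple with ends $x_i,y_i$ and a question $t$. Drop the index $i$. By (2) and R1–R7, we can make the following replacements in turn:

1. Replace $y$ by $p_t$, and then $x$ by $m$.
2. Replace $m$ by some selector $s_{1,b_1}$, that by some $s_{2,b_2}$, and so on up to $s_{N,b_N}$.
3. Replace $s_{N,b_N}$ by a reply $e_q$, where $q=(t,b)$ for some bit $b$.
4. Replace $e_q$ by $x'$, and then $p_t$ by $y'$.

At each replacement, the only variable that can enter the middle set is the end being replaced. So no token or record ever enters. By the last clause of Lemma 4, $m$ is absent from the middle set once it has been replaced.

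When the ends are $s_{j,b_j}$ and $p_t$, the token $c_{j,b_j}$ is not in the middle set. Otherwise we could replace $p_t$ by it and obtain an open triple with ends $s_{j,b_j},c_{j,b_j}$ whose middle set omits $m$. This contradicts R8 and (2).

Consequently, when the ends are $e_q$ and $p_t$, the middle set misses the transversal $\{c_{j,b_j}\}_j$. It then contains no record $a_{q'}$ of this layer with $q'\ne q$, because replacing $p_t$ by such a record would contradict R9 and (2).

The round thus produces a bit $b$ and a tight triple with ends $x_{i+1},y_{i+1}$. Its middle set has gained no record, and contains no record of layer $i$ other than possibly $a_{i,(t,b)}$.

Since $\sigma_0\notin M$, the triple $(x_1,U-x_1y_1,y_1)$ is open. Shrink it to a tight one, and fix an outcome of the round for each tight triple and each question. Playing successive rounds defines a strategy $f_M$, without reference to any game.

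Each full $f_M$-history $h$ leads to an open triple $(x_{d+1},T_h,y_{d+1})$ such that all records in $T_h$ belong to $\mathrm{rec}(h)$. If $\Sigma(\mathcal S)\subseteq M$, then (2) shows that $T_h$ meets every $S\in\mathcal S$. Hence so does $\mathrm{rec}(h)$. □

We can now count.

**Theorem 6:** Let $d,r,N$ be positive integers, and let $\mathbf C$ be an adequate class on $n\ge d(5r+4N+3)+2$ variables. If $\mathbf C$ has a weakly complete set of Horn rules, all of arity less than $2^N$, then

$$|\mathbf C|\ \ge\ 2^{\,r^d}.$$

**Proof:** For a strategy $f$, let the game $\mathcal S_f$ have one set for each full history $h$ that is not an $f$-history, namely the set of all records outside $\mathrm{rec}(h)$. For a full history $g$, the set $\mathrm{rec}(g)$ meets this set iff $g\ne h$. So a strategy wins $\mathcal S_f$ iff all its full histories are $f$-histories, that is, iff it equals $f$.

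By Lemma 3, $\sigma_0$ is not derivable from $\Sigma(\mathcal S_f)$. By weak completeness, some $M\in\mathbf C$ contains $\Sigma(\mathcal S_f)$ and omits $\sigma_0$. By Lemma 5, $f_M$ wins $\mathcal S_f$, so $f_M=f$. Thus $M\mapsto f_M$ maps a subset of $\mathbf C$ onto the set of all strategies. □

## 5. CONSEQUENCES OF THE COUNTING THEOREM

Two choices of the parameters give the results announced in the abstract.

**Theorem 7:** For each $n$, let $\mathbf C_n$ be an adequate class on $n$ variables.

(i) If one finite set of Horn axioms is weakly complete for every $\mathbf C_n$, then $|\mathbf C_n|\ge2^{2^{\Omega(n)}}$. Under any encoding, some models therefore need descriptions of exponential length.

(ii) If $|\mathbf C_n|\le2^{n^c}$ for all large $n$, where $c$ is a positive integer, then for all large $n$ every weakly complete set of Horn rules for $\mathbf C_n$ contains a rule of arity at least $2^{\lfloor n/(10c+10)\rfloor}$.

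**Proof:** For (i), fix $N$ such that $2^N$ exceeds the arity of every axiom. Apply Theorem 6 with $r=2$ and $d=\lfloor(n-2)/(4N+13)\rfloor$.

For (ii), take $d=c+1$ and $r=N=\lfloor n/(10d)\rfloor$. For large $n$ we have $d(9r+3)+2\le n$ and $r^d>n^c$. By Theorem 6, rules of arity less than $2^N$ cannot suffice. □

**Remark:** There are at most $2^{4^n}$ models, and the sound rules of arity at most $4^n$ are weakly complete for any class. So only the constants in the exponents can be improved.

**Corollary 8:** For each class below, every weakly complete set of Horn rules on $n$ variables contains a rule of arity $2^{\Omega(n)}$. In particular, none has a finite weakly complete set of Horn axioms.

1. The UGD models of all graphs, of chordal graphs, or of forests.
2. The models of DAGs, of chain graphs (under the LWF or the AMP interpretation), or of ancestral graphs.
3. The semi-graphoids that are unions of at most $n^c$ DAGD models on subsets of $U$, for a fixed positive integer $c$. These are multi-DAG models in the sense of [Geiger 1988].
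4. The models of regular Gaussian distributions.
5. The models of a parametric family of distributions on a finite state space, provided these models form an adequate class. Here the probabilities must be proportional to polynomials of degree $2^{n^{O(1)}}$ in $n^{O(1)}$ real parameters.

**Proof:** We check adequacy and compactness. The models in 1 and 2 are graphoids ([Lauritzen & Sadeghi 2018]). Each of these classes contains the chains and has $2^{O(n^2)}$ members. Class 3 satisfies (b) and has $2^{O(n^{c+2})}$ members.

Regular Gaussian models are graphoids, and they include all UGD models ([Lněnička & Matúš 2007]). Their number is $2^{O(n^3)}$ ([Boege & Kahle 2020], Remark 3.11).

In 5, let $D$ be the degree and $p$ the number of parameters. A statement is a finite system of homogeneous quadratic equations in the probabilities. Summing squares turns it into the vanishing of one polynomial of degree at most $4D$ in the parameters. By [Rónyai, Babai & Ganapathy 2001], $s$ polynomials of degree at most $\Delta$ in $p$ unknowns have at most $\binom{s\Delta+p}{p}$ zero-patterns. So there are at most $(4^{n+1}D+1)^p$ models. □

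Horn axioms were sought as a way to decide the *membership problem*, whether $\Sigma\models\sigma$. One might settle for the four Horn axioms of Pearl and Paz together with finitely many others. The same construction shows that, unless NP = PSPACE, every such approximation is harder than the problem it approximates.

**Theorem 9:** Let $\mathbf A$ be a finite set of Horn axioms that is sound for UGD models and includes symmetry, decomposition, intersection and strong union. Deciding whether $\Sigma\vdash_{\mathbf A}\sigma$ is PSPACE-hard. The membership problem for UGD models is in coNP.

**Proof:** The second claim holds because a counterexample graph can be checked in polynomial time.

For the first, we reduce from the truth of formulas $\forall t_1\exists b_1\cdots\forall t_d\exists b_d\,\Phi$ with $\Phi$ in conjunctive normal form, which is PSPACE-complete ([Stockmeyer & Meyer 1973]). Use case (a) with $r=2$, reading the two questions as truth values. Fix $N$ so that $2^N$ exceeds every arity in $\mathbf A$.

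For each clause, put into $\mathcal S$ the set of records $a_{i,(t,b)}$ such that setting $t_i=t$ and $b_i=b$ satisfies a literal of the clause. The formula is true iff some strategy wins $\mathcal S$.

Let $\Sigma$ contain the single statement $I(u,S,v)$ for each requirement "$u,v$ need $S$" of $\Sigma(\mathcal S)$. This set has polynomial size, and by strong union it has the same closure as $\Sigma(\mathcal S)$. If the formula is true, Lemma 3 gives $\Sigma\nvdash_{\mathbf A}\sigma_0$. Conversely, if $\Sigma\nvdash_{\mathbf A}\sigma_0$, then Lemma 5 applied to the closure gives a winning strategy. Since PSPACE is closed under complement, the claim follows. □

## 6. CLASSES WITH FINITE HORN AXIOMATIZATIONS

Theorem 7 does not extend to disjunctive axioms, because UGD models are compact and have the finite characterization of [Pearl & Paz 1986]. We now examine its other hypotheses. For undirected graphs, long paths turn out to be the only obstruction.

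We need a family of *ordering axioms*. Let $K=\{\alpha,\beta,\gamma_1,\dots,\gamma_s\}$ be disjoint from $Z$. For each ordering $\pi$ of $K$ that begins with $\alpha$ and ends with $\beta$, select two distinct elements $u_\pi,v_\pi$. Let $K_\pi$ be the set of elements of $K$ outside the stretch of $\pi$ from $u_\pi$ to $v_\pi$, ends included in the stretch. Each selection gives an ordering axiom of *size* $s$:

$$\bigwedge_{j=1}^{s} I(\alpha,Z\gamma_j,\beta)\ \ \&\ \ \bigwedge_\pi I(u_\pi,ZK_\pi,v_\pi)\ \Rightarrow\ I(\alpha,Z,\beta).\tag{3}$$

There are finitely many of each size.

**Theorem 10:**

(i) Symmetry, decomposition, composition, strong union and the ordering axioms form a weakly complete set for UGD models.

(ii) Let $\mathbf G$ be a nonempty class of undirected graphs closed under isomorphism, induced subgraphs and the addition of isolated nodes. Its UGD models have a finite weakly complete set of Horn axioms iff some path does not belong to $\mathbf G$.

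**Proof:** (i) The first four axioms are plainly sound. For (3), suppose its antecedents hold and some path joins $\alpha$ to $\beta$ while avoiding $Z$. This path visits every $\gamma_j$, in some order $\pi$. Its stretch from $u_\pi$ to $v_\pi$ then avoids $ZK_\pi$, a contradiction.

For completeness, let $M$ be the closure of $\Sigma$, and let $\sigma=I(X,Z_0,Y)\notin M$. By composition and symmetry, $I(\alpha,Z_0,\beta)\notin M$ for some $\alpha\in X$ and $\beta\in Y$. Choose a maximal $Z\supseteq Z_0$ within $U-\alpha\beta$ such that $I(\alpha,Z,\beta)\notin M$, and put $K=U-Z$. Then

$$I(\alpha,Z\gamma,\beta)\in M\quad\text{for every }\gamma\in K-\alpha\beta.\tag{4}$$

By (3), there is an ordering $\pi$ for which no choice of $u_\pi,v_\pi$ puts $I(u_\pi,ZK_\pi,v_\pi)$ in $M$. The chain $\pi$ omits $\sigma$.

This chain also contains $M$. Suppose $I(X',Z',Y')\in M$ failed in it. Some stretch from $u_\pi\in X'$ to $v_\pi\in Y'$ would avoid $Z'$, so $Z'\subseteq ZK_\pi$. Symmetry, decomposition and strong union would then give $I(u_\pi,ZK_\pi,v_\pi)\in M$. Hence $\Sigma\not\models\sigma$.

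(ii) If $\mathbf G$ contains all paths, its models are adequate and compact, and Theorem 7 applies. Otherwise let the longest path belonging to $\mathbf G$ have $\ell$ nodes. Take the axioms of (i), keep only the ordering axioms of size at most $\ell-2$, and add

$$I(\alpha,Z\gamma_1,\beta)\ \&\cdots\&\ I(\alpha,Z\gamma_{\ell-1},\beta)\Rightarrow I(\alpha,Z,\beta).\tag{5}$$

Axiom (5) is sound for $\mathbf G$, because a shortest path avoiding $Z$ is induced and so has at most $\ell-2$ interior nodes. In the argument for (i), (4) and (5) now force $|K|\le\ell$. The retained ordering axioms therefore suffice, and the resulting chain belongs to $\mathbf G$. □

The next theorem shows that contraction cannot be dropped from condition (b), and that the oriented paths in (b) cannot be replaced by chains. Part (i) rests on the three axioms that Geiger proved complete for multi-graph models. Part (ii) adapts the theory of ascending, or stable, independence ([Matúš 1992], [Niepert, Van Gucht & Gyssens 2010]).

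**Theorem 11:** There are compact classes with finite weakly complete sets of Horn axioms, one of each of the following kinds:

(i) a class that contains all DAGD models, and whose members obey symmetry, decomposition and weak union;

(ii) a class of semi-graphoids that contains all UGD models.

**Proof:** (i) For each statement $\sigma$, let $D_\sigma$ be the set of statements from which the three axioms do not derive $\sigma$. Each axiom has one antecedent, so $D_\sigma$ is closed under them. If $\sigma$ is not derivable from $\Sigma$, then $D_\sigma$ contains $\Sigma$ and omits $\sigma$. Adding these at most $4^n$ models to the DAGD models gives the class.

(ii) For $K\subseteq U$, let $E_K$ omit $I(X,Z,Y)$ exactly when $K$ meets both $X$ and $Y$ and misses $Z$. Add these at most $2^n$ models to the UGD models. As axioms take the semi-graphoid axioms, composition, strong union and

$$I(\alpha,Z\gamma,\beta)\ \&\ I(\alpha,Z\delta,\beta)\ \&\ I(\gamma,Z,\delta)\Rightarrow I(\alpha,Z,\beta).\tag{6}$$

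Each holds in every $E_K$, directly from the definition. A UGD model is the intersection of the $E_K$ over its connected node sets $K$, so the axioms hold there too.

For completeness, choose $M,\sigma,\alpha,\beta,Z,K$ as in the proof of Theorem 10. No distinct $u,v\in K$ have $I(u,Z,v)\in M$. For $\{u,v\}=\{\alpha,\beta\}$ this is the choice of $Z$. If exactly one of $u,v$ is $\alpha$ or $\beta$, it follows from (4), contraction and decomposition. If neither is, it follows from (4) and (6). Symmetry, decomposition and strong union now give $M\subseteq E_K$, while $\sigma\notin E_K$. □

## 7. CONCLUSIONS

We have proved the following results.

1) An adequate class with a finite weakly complete set of Horn axioms has doubly exponentially many models.

2) A compact adequate class needs Horn rules of exponential arity. In particular, UGD models have no finite weakly complete set of Horn axioms.

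3) Derivability is PSPACE-hard for every finite extension of the four Horn axioms of Pearl and Paz by Horn axioms sound for UGD models.

4) A hereditary class of undirected graphs, closed under adding isolated nodes, has a finite weakly complete set of Horn axioms iff it omits some path.

Geiger's theorem on DAGs is thus an instance of a general limitation, which no redesign of the graphs removes as long as they remain compact and adequate. Our theorem does not imply Studený's theorem on all discrete distributions, since that class is not compact.

Two related problems are left open here.

1) Does Theorem 7(i) survive when the rules may use auxiliary predicates besides $I$?

2) What is the exact trade-off between arity and the number of models, between the two extremes of Theorem 7?

## REFERENCES

[Boege & Kahle 2020] T. Boege, T. Kahle, "Construction methods for gaussoids", Kybernetika 56, 2020. arXiv:1902.11260.

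[Geiger 1988] D. Geiger, "Towards the formalization of informational dependencies", UCLA Computer Science Department, Technical Report CSD-880053, 1988.

[Lagerkvist & Wahlström 2017] V. Lagerkvist, M. Wahlström, "The power of primitive positive definitions with polynomially many variables", Journal of Logic and Computation 27, 2017.

[Lauritzen & Sadeghi 2018] S. Lauritzen, K. Sadeghi, "Unifying Markov properties for graphical models", Annals of Statistics 46, 2018. arXiv:1608.05810.

[Li 2008] S. Li, "Causal models have no complete axiomatic characterization", arXiv:0804.2401, 2008.

[Lněnička & Matúš 2007] R. Lněnička, F. Matúš, "On Gaussian conditional independence structures", Kybernetika 43, 2007.

[Matúš 1992] F. Matúš, "Ascending and descending conditional independence relations", Transactions of the 11th Prague Conference, vol. B, 1992.

[Niepert, Van Gucht & Gyssens 2010] M. Niepert, D. Van Gucht, M. Gyssens, "Logical and algorithmic properties of stable conditional independence", International Journal of Approximate Reasoning 51, 2010.

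[Pearl & Paz 1986] J. Pearl, A. Paz, "Graphoids: a graph-based logic for reasoning about relevance relations", Proc. ECAI-86, 1986.

[Rónyai, Babai & Ganapathy 2001] L. Rónyai, L. Babai, M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials", Journal of the AMS 14, 2001.

[Sagiv & Walecka 1982] Y. Sagiv, S. Walecka, "Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies", Journal of the ACM 29, 1982.

[Stockmeyer & Meyer 1973] L. Stockmeyer, A. Meyer, "Word problems requiring exponential time", Proc. 5th ACM Symposium on Theory of Computing, 1973.

[Studený 1992] M. Studený, "Conditional independence relations have no finite complete characterization", Transactions of the 11th Prague Conference, vol. B, 1992.

[Studený 2005] M. Studený, *Probabilistic Conditional Independence Structures*, Springer, 2005.

[Sullivant 2009] S. Sullivant, "Gaussian conditional independence relations have no finite complete characterization", Journal of Pure and Applied Algebra 213, 2009. arXiv:0704.2847.

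## GLOSSARY

**Adequate class:** A class that contains the chains and obeys symmetry, decomposition and intersection, or a class of semi-graphoids that contains the oriented paths.

**Arity:** The number of antecedents of a rule.

**Chain, oriented path:** The model of one path together with isolated nodes, with the edges undirected or arbitrarily directed, respectively.

**Compact class:** A class whose models on $n$ variables have names of length polynomial in $n$.

**Weakly complete set:** A set of rules that derives, from any set of statements, exactly the statements it implies in the class.
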